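# The Galois Group of Rank-1 NMF for Missing Data with KL Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all patterns of missing values for which the best rank-1 non-negative matrix factorization (NMF) in KL divergence has a closed formula in radicals. Every pattern splits into prime parts, and a formula exists if and only if each part has at most four complex critical points. This condition can be tested in polynomial time, and three scattered missing entries can already violate it. The result follows from a determination of the Galois group of the likelihood equations of every complex hyperplane arrangement. The group of a prime part is the full symmetric group, with exactly two families of exceptions: Cauchy matrices and rescaled orthogonal matrices. The proof shows that critical points always collide by a reflection, so the Galois group is a Weyl group.

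## 1 INTRODUCTION

For a complete non-negative matrix, the best rank-1 approximation in KL divergence is the normalized product of its row and column sums (Ho and Van Dooren, 2008). Missing values make the task harder, and under least squares they make it NP-hard (Gillis and Glineur, 2011). Ghalamkari and Sugiyama (2022) showed that the KL problem keeps a closed formula when the missing entries form a grid. For other patterns, their method A1GM discards observations until a grid is reached. This raises a basic question: for which patterns does an exact formula exist?

Coons and Sullivant (2021) answered it for *rational* formulas, which exist exactly for doubly chordal bipartite patterns. For other patterns, the number of complex critical points is known to be a matroid invariant (Varchenko, 1995; Orlik and Terao, 1995; see also Clarke et al., 2024). This number does not decide whether roots suffice to write the optimum. That depends on the Galois group. Galois groups have been computed for individual statistical models (Geiger et al., 2006) and studied for arrangements coming from graphs (Abrams and Kenyon, 2017; Finkel, 2026). The locus where critical points collide has also been studied (Kayser et al., 2025; Goertz et al., 2026). To our knowledge, the group has not been determined in general.

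In this paper we determine it for every weight matrix. The key observation is that all pairs of critical points that collide at the same moment have the same entrywise ratio. This makes the Galois group a Weyl group, with the critical points as the weights of a minuscule orbit. An induction on rows and columns then shows which orbits occur.

Our contributions are as follows:

- We find the Galois group of weighted rank-1 NMF for arbitrary weights, and equivalently that of every hyperplane arrangement (Theorem 1).
- We characterize the missing patterns that have a closed formula and recognize them in polynomial time (Theorem 2).
- We show that, in a matrix of size at least 4×4, two scattered missing entries need one square root, whereas three admit no formula.

The link between monodromy, Weyl groups and minuscule weights was suggested by work on subvarieties of abelian varieties (Krämer, 2022; Javanpeykar et al., 2025), where similar exceptions occur. We use no result from that theory. Restricting minuscule orbits by a two-valued linear function follows Serre (1979), and Proposition 2 is a form of the deletion–restriction argument of Denham et al. (2012).

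### 1.1 Notations and problem setup

The entrywise product is written $x\circ y$, and quotients and powers of vectors are entrywise. A *line* of a matrix is a row or a column. The group $W(D_m)$ consists of the signed permutations of $m$ letters with an even number of sign changes. It acts on the $2m$ signed letters.

**Rank-1 missing NMF.** Given weights $\Phi\in\mathbb R_{\ge0}^{I\times J}$ and positive data $X$, we minimize

$$\sum_{i,j}\Phi_{ij}\Big(X_{ij}\log\frac{X_{ij}}{w_ih_j}-X_{ij}+w_ih_j\Big).$$

Missing data correspond to binary $\Phi$. We assume that the bipartite graph of non-zero weights is connected, since otherwise the problem separates. The minimizer $w\otimes h$ is then unique and satisfies

$$w\circ\Phi h=r,\qquad h\circ\Phi^{\mathrm T}w=c,\tag{1}$$

where $r$ and $c$ are the row and column sums of $\Phi\circ X$.

**Closed formulas.** A *closed formula* is an expression that gives the minimizer on some non-empty open set of data. It may use the entries of $X$, complex constants, arithmetic operations and roots.

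Let $\beta(\Phi)$ be the number of complex solutions $w\otimes h$ of (1) for generic $r,c$ with equal totals. Let $G(\Phi)$ be their Galois group over the field of complex rational functions of such $r,c$. Both are defined for complex $\Phi$ as well. The map $X\mapsto(r,c)$ is linear and onto, and all solutions are conjugate. Hence a closed formula exists if and only if $G(\Phi)$ is solvable.

**Prime parts.** A *split* is a permutation of rows and columns into the form

$$\Phi=\begin{bmatrix}\Phi_1&a\otimes b\\0&\Phi_2\end{bmatrix},$$

where $\Phi_1$ and $\Phi_2$ have at least two lines each. Either may have no rows or no columns. The *parts* of the split are $\Phi_1$ with the column $a$ appended and $\Phi_2$ with the row $b$ appended. The parts of a binary matrix can be taken binary.

A connected matrix with at least four lines and no split is *prime*. Repeated splitting leaves prime matrices, called the *prime parts*, and matrices with at most three lines, which have $\beta=1$.

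## 2 THE CLASSIFICATION

We determine $G(\Phi)$ in Section 2.1 and apply the result to missing data in Section 2.2.

### 2.1 The Galois group of the best rank-1 NMF

Call $\Phi$ *Cauchy* if $\Phi_{ij}=a_ib_j/(s_i-s'_j)$, with all $a_i,b_j$ non-zero and all $s_i,s'_j$ distinct. Call it *self-dual* if it is square and $\Phi^{\mathrm T}D\Phi=D'$ for some invertible diagonal matrices $D,D'$.

**Theorem 1 (the Galois group).** *For a connected complex matrix $\Phi$, the group $G(\Phi)$ is the direct product of the groups of its prime parts. If $\Phi$ is prime and $\beta=\beta(\Phi)$, then:*

1. *If $\Phi$ is Cauchy, $G(\Phi)$ is $S_{I+J-2}$ acting on subsets of size $J-1$.*
2. *If $\Phi$ is self-dual and not Cauchy, $G(\Phi)=W(D_{\beta/2})$ with $\beta\ge6$.*
3. *In every other case, $G(\Phi)=S_\beta$.*

Sections 2.1.1–2.1.3 state the tools, which are proved in Appendix A. Section 2.1.4 proves the theorem.

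#### 2.1.1 Modeling

Let $E$ be the set of $n=I+J$ lines. Put

$$L=\{(\Phi h,h)\},\qquad L^\perp=\{(w,-\Phi^{\mathrm T}w)\},\qquad H=\Big\{u\in\mathbb C^E:\sum_e u_e=0\Big\},$$

and $d=\dim L$. With $u=(r,-c)$, Equation (1) becomes

$$x\circ y=u,\qquad x\in L,\quad y\in L^\perp,\tag{2}$$

up to the rescaling $(x,y)\mapsto(sx,y/s)$. These are the critical equations of $\sum_e u_e\log x_e$ on the complement of a hyperplane arrangement. Every arrangement arises in this way.

Let $\mathcal X$ be the irreducible variety of pairs of non-zero vectors $(x,y)\in L\times L^\perp$ modulo rescaling. Let $\mu:\mathcal X\to H$ be the product map. Near a point with $x_{e_0}\ne0$, we fix the scale by $x_{e_0}=1$.

We write $\Omega$ for the set of generic solutions $(x^\omega,y^\omega)$. The group $G=G(L)$ is transitive on $\Omega$. The *ratio* of two solutions is

$$t_{\omega\omega'}=x^{\omega'}/x^\omega=y^\omega/y^{\omega'}.$$

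The coordinates on $L$ define a matroid (see Oxley, 2011). Connectedness means that $z\circ L\subseteq L$ only for constant vectors $z$. Splits are the 2-separations of the matroid, so prime means 3-connected with $n\ge4$.

The *deletion* $L\backslash e$ is the projection of $L$ that forgets $x_e$. The *contraction* $L/e$ is $L\cap\{x_e=0\}$. These two *minors* are connected when $L$ is prime. We use two classical results.

- **Counting.** The number $\beta(L)$ is Crapo's beta invariant (Varchenko, 1995; Orlik and Terao, 1995). It vanishes exactly for disconnected $L$. For connected $L$ with $n\ge3$, we have $\beta(L)=\beta(L\backslash e)+\beta(L/e)$ (Crapo, 1967).
- **Wheels and whirls.** A prime $L$ that is neither a wheel nor a whirl has a prime minor $L\backslash e$ or $L/e$ (Tutte, 1966).

Up to rescaling coordinates, a wheel or whirl is the space with coordinates

$$x_1,\dots,x_d,\quad x_1-x_2,\ \dots,\ x_{d-1}-x_d,\quad x_d-qx_1.\tag{3}$$

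Wheels have $q=1$ and $d\ge3$. Whirls have $q\neq0,1$ and $d\ge2$. We write $K_4$ for the wheel with $d=3$.

The two exceptional families have simple descriptions in this model. Self-duality says that $L=\kappa\circ L^\perp$ for some $\kappa\in(\mathbb C^*)^E$. By Lagrange interpolation, the Cauchy condition says that

$$L=\{\kappa\circ f(s):\deg f<d\},$$

where $s$ has distinct coordinates. Then $L^\perp$ has the same form with degrees below $n-d$. Solving (2) amounts to choosing $d-1$ roots of a generic polynomial of degree $n-2$. This proves case 1 of Theorem 1.

**Proposition 1 (splits).** *If $L$ splits into parts $L_1,L_2$, then $\Omega=\Omega(L_1)\times\Omega(L_2)$ and $G=G(L_1)\times G(L_2)$. If $\beta(L_i)=1$, every ratio is constant on the lines of $\Phi_i$.*

**Proposition 2 (removing one coordinate).** *Let $L$ be prime and $e\in E$. Near a generic point of $\{u_e=0\}$, all solutions are holomorphic. On this hyperplane they become the solutions of $L\backslash e$ and those of $L/e$. For the former, only $y_e$ vanishes. For the latter, only $x_e$ vanishes. In both cases the order of vanishing is one.*

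*A subgroup of $G$ preserves these two sets and acts on them as $G(L\backslash e)$ and $G(L/e)$.*

#### 2.1.2 Collisions are reflections

**Proposition 3 (collisions).** *Let $L$ be prime, and let $g\neq1$ be the monodromy around a generic point of an irreducible hypersurface of $H$. Then $g^2=1$, and there is a ratio $t$ such that $t_{\omega,g\omega}\in\{1,t,t^{-1}\}$ for all $\omega$.*

Let $\Lambda$ be the multiplicative group generated by the ratios, and put $V=\Lambda\otimes\mathbb R$. Define points $p_\omega\in V$ by $p_{\omega'}-p_\omega=[t_{\omega\omega'}]$ and $\sum_\omega p_\omega=0$.

**Proposition 4 (Weyl structure).** *Let $L$ be prime.*

1. *The points $p_\omega$ are distinct. There is a root system $R$ spanning $V$ whose Weyl group is $G$, and $\langle p_\omega,\alpha^\vee\rangle\in\{0,\pm1\}$ for all $\alpha\in R$.*
2. *All pairs with $p_{\omega'}-p_\omega=\alpha\in R$ have the same ratio $t_\alpha$.*
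3. *For each $e$, the two sets in Proposition 2 are the level sets on $\Omega$ of a linear function $\lambda_e$ on $V$. Its two values differ by one.*

We identify $\omega$ with $p_\omega$. Part 1 says that $\Omega$ is a *minuscule* orbit. For irreducible $R$, these orbits are classified (Bourbaki, 2005, Ch. VIII, §7.3). After identifying the coincidences in low rank, they are as follows.

| $R$ | $\Omega$ |
|---|---|
| $A_{m-1}$, $m\ge2$ | $m$ points permuted by $S_m$ |
| $A_{m-1}$, $m\ge5$ | $k$-subsets of $m$ letters, $2\le k\le m-2$ |
| $B_m$, $m\ge2$ | all sign vectors of length $m$ |
| $C_m$ or $D_m$, $m\ge3$ | the signed coordinate vectors $\pm\varepsilon_i$ |
| $D_m$, $m\ge5$ | sign vectors with an even number of minus signs |
| $E_6$, $E_7$ | 27 and 56 points |

#### 2.1.3 The span of the ratios

At a generic $u$, write tangent vectors of $H$ as $u\circ z$ with $z\in u^\perp$. Put $\mathcal T=u^\perp/\mathbb C\mathbf 1$, which has dimension $n-2$. Since $\mu$ is regular at each solution,

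$$\mathcal T=\big((L/x^\omega)/\mathbb C\mathbf 1\big)\oplus\big((L^\perp/y^\omega)/\mathbb C\mathbf 1\big).$$

Let $P_\omega$ be the projection onto the first summand. Differentiating (2) shows that $P_\omega z$ is the derivative of $\log x^\omega$ in the direction $u\circ z$, modulo constants.

A ratio $t=t_{\omega\omega'}$ lies in both $L/x^\omega$ and $L^\perp/y^{\omega'}$. Therefore

$$P_\omega t=t,\qquad P_{\omega'}t=0.\tag{4}$$

For a root $\alpha=\omega'-\omega$, put $Q_\alpha=P_{\omega'}-P_\omega$. This is the logarithmic derivative of $t_\alpha$, so it depends only on $\alpha$. We say that $\alpha$ *translates* a set $\Theta\subseteq\Omega$ if $\Theta+\alpha\subseteq\Omega$.

**Proposition 5 (recognizing the exceptions).**

1. *Let $L$ be prime. Then $\operatorname{rank}Q_\alpha\ge2$. If $\alpha$ translates $\Theta$, then $Q_\alpha$ kills all ratios within $\Theta$.*
2. *If $L$ is prime, $\operatorname{rank}Q_\alpha=2$, and $t_\alpha$ has distinct coordinates, then $L$ is Cauchy.*
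3. *Let $L$ be connected. Suppose that $\Omega$ is divided into opposite pairs $\{\omega,\bar\omega\}$ with $x^\omega\circ x^{\bar\omega}$ independent of $\omega$. If the ratios of non-opposite solutions span $\mathcal T$, then $L$ is self-dual.*

**Proposition 6 (spanning).**

1. *Wheels and whirls have $G=S_\beta$, with $\beta=d-1$ and $\beta=d$ respectively.*
2. *Every other prime $L$ has a prime minor $L\backslash e$ or $L/e$ that is not $K_4$.*
3. *If $L$ is prime and not $K_4$, the products $x^{\omega'}\circ y^\omega=u\circ t_{\omega\omega'}$ span $H$. Equivalently, the ratios span $\mathcal T$.*

#### 2.1.4 Derivation of Theorem 1

Proposition 1 gives the product decomposition. We show by induction on $n$ that every prime $L$ has one of three types.

- **(S)** $G=S_\beta$.
- **(C)** $L$ is Cauchy with $3\le d\le n-3$.
- **(D)** $L$ is self-dual, $G=W(D_m)$ on $2m$ points with $m\ge3$, and the ratios of non-opposite solutions span $\mathcal T$.

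Each of these actions has at most one non-trivial block system. Only (S) is transitive on unordered pairs.

Wheels and whirls have type (S). For any other $L$, choose $e$ and a prime minor $N\ne K_4$ by Proposition 6, and let $N'$ be the other minor at $e$. Let $\Omega_0$ and $\Omega_1$ be the corresponding level sets of $\lambda_e$.

At $u_e=0$, the products within $\Omega_0$ span $H\cap\{u_e=0\}$. Rank cannot drop under a small perturbation. Hence, for generic $u$, the ratios within $\Omega_0$ span a subspace of codimension at most one in $\mathcal T$. Proposition 5(1) now gives:

$$\text{No root translates }\Omega_0.\tag{5}$$

We go through the possibilities for $R$ and $\Omega$. The first row of the table is type (S).

**Reducible $R$.** Here $\Omega=\Omega'\times\Omega''$. A two-valued linear function depends on only one factor, so we may write $\Omega_0=\Omega'_0\times\Omega''$. If $|\Omega'_0|=1$, a root of the first factor translates $\Omega_0$, contrary to (5). Otherwise $G(N)$ has two non-trivial block systems, contrary to the induction hypothesis.

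**Types $E_6$ and $E_7$.** The function $\lambda_e$ takes values in $\{0,\pm1\}$ on roots, so it is a minuscule coweight. It is therefore proportional to $\langle p_\omega,\cdot\rangle$ for some $\omega$. That function takes three values on the 27 points and four values on the 56 points, a contradiction.

**All sign vectors.** A two-valued linear function is a multiple of one coordinate. The root that changes this sign translates $\Omega_0$, contrary to (5).

**Signed coordinate vectors.** For $\omega'\ne\pm\omega$, the difference $\omega'-\omega=(-\omega)-(-\omega')$ is a root. By Proposition 4(2), $x^\omega\circ x^{-\omega}$ is independent of $\omega$.

The set $\Omega_0$ contains no opposite pair. At $u_e=0$, multiply $x$ from a deletion solution by $y$ from a non-opposite contraction solution. This product has a non-zero $e$-th coordinate, so it spans $H$ together with the products within $\Omega_0$. Thus the non-opposite ratios span $\mathcal T$. Proposition 5(3) and its proof give $L=\kappa\circ L^\perp$ and $x^{-\omega}\propto\kappa\circ y^\omega$.

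If $R=C_m$, opposite solutions collide over a hypersurface. By Step 1 in the proof of Proposition 3, they do so along a divisor of $\mathcal X$, on which $x\propto\kappa\circ y$. This condition has codimension $d-1$. So $d=2$, $n=4$ and $\beta=2$, which is impossible. Hence $R=D_m$ and $L$ has type (D).

**Even sign vectors, $m\ge5$.** The function $\lambda_e$ is again a multiple of one coordinate. Indeed, if one coefficient is zero, the other signs are free, so only one coefficient can be non-zero. If no coefficient is zero, flipping two disjoint pairs of suitably chosen signs gives three values.

It follows that $|\Omega_0|=2^{m-2}$ and $G(N)\le W(D_{m-1})$. The order of this group rules out type (S) for $N$. Type (C) is also impossible, because a prime power dividing $\binom{a}{b}$ is at most $a$. For type (D), comparing orders forces $m=5$.

So $N$ is self-dual. Each of $\Omega_0,\Omega_1$ consists of four opposite pairs of sign vectors of length four. In both sets, the differences of non-opposite points are exactly the roots of $D_4$. By Proposition 4(2), $N$ and $N'$ have the same non-opposite ratios, and $x^\omega\circ x^{\bar\omega}$ is independent of $\omega\in\Omega_1$.

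These ratios span, by the induction hypothesis for $N$. Thus $N'$ is self-dual by Proposition 5(3). This is impossible, since $N$ and $N'$ have the same number of coordinates and different dimensions.

**The $k$-subsets, $m\ge5$.** Suppose that the sums over $k$-subsets of $m$ numbers take exactly two values, where $2\le k\le m-2$. Then all but one of the numbers are equal. Thus $\lambda_e$ tests membership of a single letter, say $m$. The sets $\Omega_0,\Omega_1$ are, in some order, the $k$-subsets and the $(k-1)$-subsets of the other letters.

We first arrange that the subsets in $\Omega_0$ have size between $2$ and $m-3$. Suppose they do not. Up to complementation, $\Omega_0$ then consists of single letters and $\Omega_1$ of pairs. By Proposition 2, $G(N)$ is transitive on unordered pairs. Hence $G(N)=S_{m-1}$, and $G(N')$ is its action on pairs.

That action has at most one non-trivial block system. If $N'$ had a split, Proposition 1 would make all its ratios constant on a fixed set of at least two coordinates. But these ratios include all ratios of $N$, which span. Therefore $N'$ is prime, and it is not $K_4$ because $\beta(N')\ge6$. We replace $N$ by $N'$.

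Now $G(N)\le S_{m-1}$ acts on more than $m-1$ points, so $N$ has type (C) or (D). In either case there is a coordinate $f$ such that both $N\backslash f$ and $N/f$ are prime and not $K_4$. In type (C), both are uniform matroids of rank and corank at least two. In type (D), they are dual to each other, and Proposition 6(2) applies.

Restricting ratios to $u_e=0$ is a group homomorphism. Hence $\lambda_f$ induces a two-valued affine function on $\Omega_0$, which again tests one letter $j$. One of its level sets, $\Theta$, consists of the $k$-subsets that contain a specified one of $j,m$ and omit the other.

Apply Proposition 6(3) to the minor of $N$ belonging to $\Theta$, and perturb twice. The ratios within $\Theta$ then span a subspace of codimension at most two in $\mathcal T$. The root $\alpha$ exchanging $j$ and $m$ translates $\Theta$, so $\operatorname{rank}Q_\alpha=2$.

For every coordinate $e'$, some root has $\lambda_{e'}\ne0$. The $e'$-th coordinate of its ratio differs from all the others, since its order along $u_{e'}=0$ does. All roots are conjugate, so $t_\alpha$ has distinct coordinates. By Proposition 5(2), $L$ is Cauchy. As $G\neq S_\beta$, it has type (C). This completes the induction.

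Case 3 of the theorem follows. For case 2, let $L$ be self-dual and not Cauchy. Every prime $L$ with $n=4$ is Cauchy, so $n\ge6$. A three-element circuit of $L$ would also be a cocircuit and would give a split. Thus $L$ is not a wheel or whirl, and the two results quoted in Section 2.1.1 give $\beta\ge3$. The non-trivial involution $(x,y)\mapsto(\kappa\circ y,x/\kappa)$ commutes with $G$. This excludes type (S), so $L$ has type (D). ∎

### 2.2 Closed formulas for missing data using Theorem 1

**Theorem 2 (closed formulas).** *Let $\Phi$ be connected and non-negative.*

1. *A closed formula exists if and only if every prime part either has $\beta\le4$ or is self-dual with $\beta\in\{6,8\}$.*
2. *If $\Phi$ is binary, a closed formula exists if and only if every prime part has $\beta\le4$. Each such part has at most ten lines.*

Part 1 follows from Theorem 1. Indeed, $S_m$ and $W(D_m)$ are solvable exactly for $m\le4$, and a $3\times3$ Cauchy matrix is self-dual. Part 2 is proved in Appendix A. It gives the following procedure for a binary $\Phi$.

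> **Algorithm 1.**
> 1. Split $\Phi$ repeatedly. At each split, give the new row and the new column the total observed mass of the block $a\otimes b$ as their sums.
> 2. If a prime part has more than ten lines or has $\beta>4$, report that no closed formula exists.
> 3. Otherwise, find the positive solution of (1) on each part from an equation of degree at most four.
> 4. Undo the splits, rescaling as in the proof of Proposition 1.

Splits of a graph can be found in polynomial time (Cunningham, 1982), and $\beta$ is needed only for matrices of bounded size. The test therefore runs in polynomial time.

## 3 EXAMPLES

For real $\Phi$, the number $\beta$ counts the bounded regions of the arrangement after one hyperplane is sent to infinity (Zaslavsky, 1975).

Suppose that $k$ entries are missing, in distinct rows and columns, and that $I,J>k$. After merging equal lines, the arrangement in $\mathbb R^k$ consists of the hyperplanes $h_i=0$, $h_i=1$ and $\sum_i h_i=1$. One bounded region is the standard simplex. Each of the others is given by $\sum_i h_i>1$ and a choice of at least two coordinates in $(0,1)$, the rest being negative. Hence $\beta=2^k-k$.

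The table lists some small patterns. The two three-row cases follow by counting regions in the plane.

| Missing entries | $\beta$ | Galois group | Formula |
|---|---|---|---|
| one grid | 1 | trivial | rational |
| two scattered, $I,J\ge3$ | 2 | $S_2$ | quadratic |
| diagonal of a $3\times3$ matrix | 3 | $S_3$ | cubic |
| three scattered, $I=3$, $J\ge4$ | 4 | $S_4$ | quartic |
| three scattered, $I,J\ge4$ | 5 | $S_5$ | none |

For the second row, let $X_{11}$ and $X_{22}$ be missing. Let $S$ be the observed total, and put $A_i=S-r_i-c_i$. The optimum is the complete-data solution after imputing $X_{ii}=(r_ic_i-P)/A_i$ for $i=1,2$, where $P$ is the smaller root of

$$(r_1c_1-P)(r_2c_2-P)=A_1A_2P.$$

Theorem 1 also applies outside NMF. Equation (1) is the problem of scaling a fixed matrix $\Phi$ to generic marginals, so the theorem gives the Galois group of every such scaling problem. In addition, the arrangement of a simple 3-connected graph is neither Cauchy nor self-dual. Its likelihood equations therefore have the full symmetric group.

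## 4 CONCLUSION

We have determined the Galois group of the rank-1 KL problem for every weight matrix. For missing data, this identifies all patterns on which a closed formula can use every observation. On any other pattern, no formula in radicals gives the exact optimum.

The result has two limitations. It concerns exact formulas for generic data, so it does not rule out accurate approximations or formulas for special data. It also relies on the bilinear form of (2). For tensors with missing entries the equations are multilinear, and determining their Galois groups is left for future work.

## References

- A. Abrams and R. Kenyon (2017). Fixed-energy harmonic functions. *Discrete Analysis*.
- N. Bourbaki (2005). *Lie Groups and Lie Algebras, Chapters 7–9*. Springer.
- T. Brylawski (1971). A combinatorial model for series-parallel networks. *Trans. Amer. Math. Soc.* 154.
- O. Clarke, S. Hoşten, N. Kushnerchuk and J. Oldekop (2024). Matroid stratification of ML degrees of independence models. *Algebraic Statistics* 15.
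- J. I. Coons and S. Sullivant (2021). Quasi-independence models with rational maximum likelihood estimator. *J. Symbolic Comput.* 104.
- H. Crapo (1967). A higher invariant for matroids. *J. Combin. Theory* 2.
- W. H. Cunningham (1982). Decomposition of directed graphs. *SIAM J. Algebraic Discrete Methods* 3.
- G. Denham, M. Garrousian and M. Schulze (2012). A geometric deletion-restriction formula. *Adv. Math.* 230.
- B. Finkel (2026). Galois actions on energy-harmonic functions. arXiv:2611.00990.
- D. Geiger, C. Meek and B. Sturmfels (2006). On the toric algebra of graphical models. *Ann. Statist.* 34.
- K. Ghalamkari and M. Sugiyama (2022). Fast rank-1 NMF for missing data with KL divergence. *AISTATS*. arXiv:2110.12595.
- N. Gillis and F. Glineur (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32.
- M. Goertz, B. Sturmfels and S. Telen (2026). The logarithmic A-discriminant. arXiv:2610.29204.
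- N.-D. Ho and P. Van Dooren (2008). Non-negative matrix factorization with fixed row and column sums. *Linear Algebra Appl.* 429.
- A. Javanpeykar, T. Krämer, C. Lehn and M. Maculan (2025). The monodromy of families of subvarieties on abelian varieties. *Duke Math. J.*
- L. Kayser, A. Kretschmer and S. Telen (2025). Logarithmic discriminants of hyperplane arrangements. *Le Matematiche*.
- T. Krämer (2022). Characteristic cycles and the microlocal geometry of the Gauss map, I. *Ann. Sci. Éc. Norm. Supér.* 55.
- P. Orlik and H. Terao (1995). The number of critical points of a product of powers of linear functions. *Invent. Math.* 120.
- J. Oxley (1982). On Crapo's beta invariant for matroids. *Stud. Appl. Math.* 66.
- J. Oxley (2011). *Matroid Theory*, 2nd ed. Oxford University Press.
- J.-P. Serre (1979). Groupes algébriques associés aux modules de Hodge–Tate. *Astérisque* 65.
- W. T. Tutte (1966). Connectivity in matroids. *Canad. J. Math.* 18.
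- A. Varchenko (1995). Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Math.* 97.
- T. Zaslavsky (1975). Facing up to arrangements. *Mem. Amer. Math. Soc.* 154.

## A PROOFS

### Proof of Proposition 1

Let $E_i$ be the set of lines of $\Phi_i$, and let $p$ denote the appended line in each part. A vector of $L$ is a pair of vectors of $L_1$ and $L_2$ whose $p$-th coordinates agree. For $L^\perp$, the $p$-th coordinates are opposite.

Put $u^{(i)}=(u|_{E_i},-\sum_{e\in E_i}u_e)$. A solution for $u$ is then a pair of solutions for $u^{(1)}$ and $u^{(2)}$, rescaled so that the two values of $x_p$ agree. This gives the statements on $\Omega$ and on ratios.

The map $[u]\mapsto([u^{(1)}],[u^{(2)}])$ is birational, and each $[x]$ depends only on the projective class of its data. The two extensions thus involve independent variables, so their groups multiply. ∎

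### Proof of Proposition 2

The divisor $\{y_e=0\}$ of $\mathcal X$ is the variety $\mathcal X(L\backslash e)$. Over a generic point of $\{u_e=0\}$, it has $\beta(L\backslash e)$ points. At each of them the restriction of $\mu$ is regular and all other coordinates are non-zero. Since $u_e=x_ey_e$ vanishes to first order on the divisor, $\mu$ itself is regular there.

The same holds for $\{x_e=0\}$ and $L/e$. By the counting formula, these points account for all solutions. Loops within the regular locus of $\{u_e=0\}$ give the required subgroup. ∎

### Proof of Proposition 3

Let $\Delta$ be the hypersurface. By Proposition 2, it is not a coordinate hyperplane. A cycle of $g$ of length $\nu\ge2$ corresponds to a valuation $v$ of $\mathbb C(\mathcal X)$ over $\Delta$ with ramification index $\nu$. We have $v(y_e)=-v(x_e)$ for all $e$.

**Step 1: all coordinates are finite and non-zero at a collision.** Suppose that the numbers $v(x_e)$ are not all equal. Choose $\theta$ so that $F=\{e:v(x_e)>\theta\}$ is a non-empty proper subset of $E$.

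Write $L=A_0\oplus A_1$, where $A_0$ consists of the vectors vanishing on $F$. Write $L^\perp=B_0\oplus B_1$, where $B_0$ consists of the vectors vanishing outside $F$. The bilinear form

$$u(F)=\sum_{e\in F}x_ey_e$$

depends only on the components in $A_1$ and $B_1$. It is non-zero because $L$ is connected.

The $A_1$-component of $x$ is determined linearly by $x|_F$, so its valuation exceeds $\theta$. Similarly, the $B_1$-component of $y$ has valuation at least $-\theta$. Therefore $\Delta=\{u(F)=0\}$. Distinct nested sets give distinct hyperplanes of $H$, so $v(x_e)$ takes exactly two values.

After rescaling, we can now write

$$x=a_0+\epsilon a_1,\qquad y=\epsilon^{-1}b_0+b_1,$$

where $v(\epsilon)>0$ and all $a_i\in A_i$, $b_i\in B_i$ have non-negative valuation. We normalize one coordinate of each of $a_0,a_1$ to be 1. These parameters give a birational chart $\mathbb C^{n-1}$ of $\mathcal X$, on which

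$$u=a_1\circ b_0+a_0\circ b_1+\epsilon\,a_1\circ b_1,\qquad u(F)=\epsilon\sum_{e\in F}(a_1\circ b_1)_e.$$

The center of $v$ lies in $\{\epsilon=0\}$ and dominates $\Delta$. By dimension, it is all of $\{\epsilon=0\}$. But $u(F)$ vanishes there to first order, so $\nu=1$, a contradiction.

Thus $v$ is centered on a divisor of $\mathcal X$ on which no coordinate vanishes identically. Over a generic point of $\Delta$, there is a local chart for this cycle in which $\mu$ has the form $(\sigma,\pi)\mapsto(\sigma,\pi^\nu)$.

**Step 2: description of the colliding pairs.** The annihilator in $\mathbb C^E$ of the image of $d\mu$ at $(x,y)$ is

$$\{z:\ z\circ x\in L,\ z\circ y\in L^\perp\}.\tag{6}$$

For $u_0\in\Delta$ near the chosen point, let $(x_0,y_0)$ be the point of $\{\pi=0\}$ above it. Let $z=z(u_0)$ be a holomorphic conormal vector to $\Delta$ in $H$, normalized by $z_{e_0}=0$. At $(x_0,y_0)$, the space (6) is spanned by $\mathbf 1$ and $z$. Hence, for small $s$, the two points

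$$q_1=\big(x_0,(\mathbf 1+sz)\circ y_0\big),\qquad q_2=\big((\mathbf 1+sz)\circ x_0,y_0\big)\tag{7}$$

lie in $\mathcal X$ and have the same image $(\mathbf 1+sz)\circ u_0$.

Conversely, let $(x,y)$ and $(x',y')$ be distinct points near the center of the chart with the same image, and put $t=x'/x=y/y'$. The non-constant vector $t-\mathbf 1$ belongs to (6) at the mixed point $(x,y')$. So this point lies on $\{\pi=0\}$, and $t=\mathbf 1+sz$ for some small $s$. Every colliding pair therefore has the form (7).

On the connected domain of $(u_0,s)$, we have $\pi(q_2)^\nu=\pi(q_1)^\nu$. Hence $\pi(q_2)=\zeta\pi(q_1)$ for a single root of unity $\zeta$. But every $\nu$-th root of unity other than 1 occurs for some colliding pair. So $\nu=2$.

Finally, take a nearby $u\notin\Delta$, and use one cycle to write $u=(\mathbf 1+sz)\circ u_0$. The vector $z(u_0)$ depends only on $\Delta$. Formula (7), with the same $u_0$ and $s$, therefore gives the colliding pair of every other non-trivial cycle. All these pairs have ratio $(\mathbf 1+sz)^{\pm1}$. ∎

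### Proof of Proposition 4

If a ratio $t$ has finite order, it is independent of $u$. Then $t\circ L\subseteq L$, so $t=\mathbf 1$ by connectedness. The points $p_\omega$ are thus distinct, and $G$ acts faithfully on $V$.

Since $H$ is simply connected, $G$ is generated by the elements $g$ of Proposition 3, taken with all their conjugates. For each such $g$, put $\alpha=[t]$. Then $gp_\omega-p_\omega\in\{0,\pm\alpha\}$ for all $\omega$. So $g$ is a reflection with root $\alpha$, and $\langle p_\omega,\alpha^\vee\rangle\in\{0,\pm1\}$.

The set $R$ of all these $\pm\alpha$ is finite and $G$-stable. It spans $V$ because $G$ is transitive. Each root is a difference of two points $p_\omega$, so the Cartan numbers are integers. Each reflection determines its root up to sign. Thus $R$ is a reduced root system with Weyl group $G$, which proves part 1.

If $p_{\omega'}-p_\omega=\alpha$, then $\langle p_\omega,\alpha^\vee\rangle=-1$, so $\omega'=g\omega$. Part 2 follows from Proposition 3.

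For part 3, let $\lambda_e(t)$ be the order of $t_e/t_f$ along $\{u_e=0\}$, for any $f\neq e$. The claim follows from Proposition 2. ∎

### Proof of Proposition 5

**Part 1.** By (4), $t_\alpha$ and $t_\alpha^{-1}$ are eigenvectors of $Q_\alpha$ with eigenvalues $-1$ and $1$. So the rank is at least two.

For $\omega,\omega'\in\Theta$, Proposition 4(2) gives $t_{\omega\omega'}=t_{\omega+\alpha,\omega'+\alpha}$. By (4), both $P_\omega$ and $P_{\omega+\alpha}$ fix this vector, so $Q_\alpha$ kills it.

**Part 2.** Put $t=t_\alpha$. The kernel of a difference of two projections is the sum of their common image and their common kernel. Hence

$$\dim(L\cap t\circ L)+\dim(L^\perp\cap t\circ L^\perp)=n-2.$$

Neither space is preserved by $t$, so $L\cap t^{-1}\circ L$ has codimension one in $L$.

Each successive condition $t\circ x\in L,\dots,t^{d-1}\circ x\in L$ on $x\in L$ therefore removes at most one dimension. Some $x\ne0$ satisfies them all. If $x$ had at most $d$ non-zero coordinates, interpolation would put a coordinate vector in $L$, contrary to connectedness. So $x,t\circ x,\dots,t^{d-1}\circ x$ is a basis of $L$. No coordinate of $x$ vanishes, again by connectedness, and $L$ is Cauchy.

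**Part 3.** Put $\kappa=x^\omega\circ x^{\bar\omega}/u$. Its logarithmic derivative is $P_\omega+P_{\bar\omega}-\mathrm{Id}$, for any $\omega$. A non-opposite ratio satisfies $t_{\omega\omega'}=t_{\bar\omega'\bar\omega}$, so this operator kills it by (4).

Since these ratios span, $\kappa$ is independent of $u$ up to a scalar. Now $\kappa\circ y^\omega=x^{\bar\omega}\in L$ and $x^\omega/\kappa=y^{\bar\omega}\in L^\perp$. As $(x^\omega,y^\omega)$ is a generic point of $\mathcal X$, we get $L=\kappa\circ L^\perp$. ∎

### Proof of Proposition 6

**Part 1.** In (3), put $x_{d+1}=qx_1$. Let $a_i$ and $b_i$ be the entries of $u$ at $x_i$ and $x_i-x_{i+1}$. Define cyclic partial sums by $\rho_i=\gamma_{i-1}+a_i$ and $\gamma_i=\rho_i+b_i$. These $2d$ numbers are generic up to a common shift.

The critical equations say that, for a single number $\tau$,

$$\frac{b_ix_i}{x_i-x_{i+1}}=\tau-\rho_i,\qquad \frac{b_ix_{i+1}}{x_i-x_{i+1}}=\tau-\gamma_i.$$

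The solutions thus correspond to the roots of

$$f_d(\tau)=\prod_{i=1}^d(\tau-\gamma_i)-q\prod_{i=1}^d(\tau-\rho_i).$$

This polynomial has the stated degree. Setting $\gamma_d=\rho_d$ turns it into $(\tau-\rho_d)f_{d-1}$. By induction, $G$ contains $S_{\beta-1}$ fixing one point. Since $G$ is transitive, $G=S_\beta$.

**Part 2.** By Tutte's theorem and duality, we may assume that $L\backslash e=K_4$. View the coordinates as seven points of the projective plane. Six of them are the intersections of four general lines. The three diagonals joining opposite intersections are not concurrent over $\mathbb C$.

If $e$ lies on one of the four lines or on a diagonal, choose $f$ among the six points on that line or diagonal. Otherwise choose any of the six. The remaining five points lie on two of the four lines, and $e$ lies on neither. No two lines cover $L\backslash f$, so it is prime.

If $L\backslash f$ were $K_4$, then $e$ would lie on both original lines through $f$, or on both diagonals avoiding $f$. The first case gives $e=f$. In the second, our choice of $f$ makes all three diagonals concurrent. Both are impossible.

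**Part 3.** We use induction on $n$. Suppose first that $L$ is not a wheel or whirl, and choose $e$ by part 2. At $u_e=0$, the products from the prime minor span $H\cap\{u_e=0\}$. The product of $x$ from a deletion solution and $y$ from a contraction solution lies outside this hyperplane. So the products span $H$ there, and hence also for generic $u$.

For a wheel or whirl, the solution belonging to a root $\tau$ is

$$x_i\propto\prod_{j<i}(\tau-\gamma_j)\prod_{i\le j<d}(\tau-\rho_j),\qquad i=1,\dots,d.$$

These $d$ polynomials form a basis of the polynomials of degree below $d$. To see this, evaluate a linear relation at $\rho_{d-1}$, divide by $\tau-\rho_{d-1}$, and repeat. The $\beta$ vectors $x^\omega$ are therefore independent. So are the $y^\omega$, since $L^\perp$ is a space of the same kind.

For a whirl, these vectors span $L$ and $L^\perp$. Their products then span $H$ by connectedness.

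For a wheel, the $x^\omega$ span a hyperplane of $L$. Multiply the critical equation for $\partial/\partial x_i$ by $x_i^2$ and sum over $i$. This shows that the hyperplane is

$$\sum_i\phi_ix_i=0,\qquad \phi_i=a_i+b_{i-1}+b_i\ne0.$$

Similarly, the $y^\omega$ span a hyperplane $\sum_j\psi_jy_j=0$ with all $\psi_j\ne0$. Here $y_j$ is the coordinate paired with $x_j-x_{j+1}$.

Let $z$ annihilate all the products. The bilinear form $\sum_e z_ex_ey_e$ vanishes on the product of these two hyperplanes. In the coordinates $x_i,y_j$, its matrix therefore has entries $\phi_i\psi_j(\xi_i+\eta_j)$ for some numbers $\xi_i,\eta_j$.

By (3), this matrix is zero unless $i-j\in\{0,1\}$ modulo $d$. For $d\ge4$, the zero positions include those with $i-j\in\{2,3\}$, which connect all rows and columns. Thus $\xi_i+\eta_j=0$ for all $i,j$. The form vanishes, and $z$ is constant by connectedness. So the products span $H$. ∎

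### Proof of Theorem 2(2)

Pass from a prime $L$ through prime minors until a wheel or whirl with $n'$ coordinates is reached. Each step lowers $\beta$ by at least one, so

$$\beta(L)\ge(n-n')+\frac{n'}2-1\ge\frac n2-1.\tag{8}$$

This bound goes back to Oxley (1982). In particular, $\beta\le4$ implies $n\le10$.

It remains to exclude a binary, prime, self-dual $\Phi$ with $\beta\in\{6,8\}$. Here $n=2d$ and $d\ge3$. As noted in Section 2.1.4, the matroid has no three-element circuit or cocircuit. So every line of $\Phi$ contains at least three ones.

**Case $d=3$.** The matrix is all ones, so it is not prime.

**Case $d=4$.** The columns are distinct, and each line has at most one zero. We may assume that the first three columns have their zeros in rows 1, 2 and 3. Let $D_i$ be the diagonal entries of $D$, with sum $T$. Orthogonality of these columns gives $D_1=D_2=D_3=T/2$.

If the fourth column is all ones, then $T=D_1$. Otherwise $D_4=T/2$, so $T=2T$. In both cases $D_1=0$, a contradiction.

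**Case $d\ge5$.** By Tutte's theorem and self-duality, some deletion $N=L\backslash e$ is prime, and $\beta(N)=\beta(L)/2\le4$. It has an odd number of coordinates, at least nine. By (8), it has exactly nine, and for some $f$ its two minors at $f$ are the wheel with $d=4$ and a matroid with $\beta=1$. Since $N$ has no three-element circuit, the wheel is $N/f$.

Dually, $N^\perp$ is the wheel (3) with $d=4$, extended by a form $f=\sum_{i=1}^4k_ix_i$, and $\beta(N^\perp/f)=1$. All $k_i$ are non-zero, because $N^\perp$ has no three-element cocircuit. On $\{f=0\}$, the six forms

$$x_1,\ x_2,\ x_3,\ x_4,\ x_1-x_2,\ x_2-x_3$$

are then pairwise non-proportional. However, a matroid with $\beta=1$ is a series-parallel network (Brylawski, 1971). In rank three, such a network has at most five parallel classes. This contradiction completes the proof. ∎
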